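\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{From $nd$ to $n+d$ constraints in continuous ordered median location with $\ell_p$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the convex ordered median location problem with $n$ demand points in $\R^d$ and an $\ell_\tau$ norm. For $\tau=r/s$, Blanco, Puerto and El Haj Ben Ali formulated it with $O(n^2+nd)$ linear constraints and $O(nd\log r)$ semidefinite constraints. We replace the product $nd$ by the sum $n+d$, up to logarithmic factors. For every real $\tau>1$ and all monotone lambda weights, the problem is solved to relative accuracy $\eps$ by polylogarithmically many second-order cone programs with that number of variables and constraints. For $\tau\le2$ the only nonlinear constraints needed are $O(d\log(nd/\eps))$ matrix inequalities of order two, and the running time is $(n+d)^{2.38}$ up to logarithmic factors. For $\tau=2$ a single exact program suffices.
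\end{abstract}

\section{Introduction}

Continuous location theory asks where to place a facility in $\R^d$ so that it is close to $n$ given demand points. Its oldest model is the Fermat--Weber problem, which minimizes the weighted sum of the distances and was long solved by variants of the iteration of Weiszfeld \cite{We}. The ordered median model \cite{NP} sorts the weighted distances and multiplies the $k$-th largest by a coefficient $\lambda_k$. When $\lambda_1\ge\dots\ge\lambda_n\ge0$ the model is convex, and it covers the Fermat--Weber, center and $k$-centrum problems.

Blanco, Puerto and El Haj Ben Ali \cite{BPE} treated this whole class by conic programming. Their main theorem represents the problem, for an $\ell_\tau$ norm with $\tau=r/s>1$, by $n^2+n(2d+1)$ linear constraints and at most $4nd\log r$ semidefinite constraints of fixed order. They deduce a bound of order $nd\log r\,\log(1/\eps)$ on the number of interior point iterations.

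Both terms have since been reduced. The sorting network formulation of Goemans \cite{Go} replaces $n^2$ by $O(n\log n)$. The distances can be written with $nd\lceil\log_2r\rceil$ three-dimensional cones \cite{MVYK,Wa,BM}; see also \cite{BMM}. Approximate representations of scalar functions \cite{FSP} avoid the dependence on $r$, and so do the barriers of Xue and Ye \cite{XY} and Chares \cite{Ch}. For general $\tau$, all these formulations spend at least one constraint on every pair formed by a demand point and a coordinate. Together they give $O(\sqrt{nd+n\log n}\,\log(nd/\eps))$ Newton steps. Cutting plane methods \cite{JLSW} need $nd^2+d^3$ operations, up to logarithmic factors. A nearly linear running time is known for the Euclidean Fermat--Weber problem \cite{CLMPS}.

The aim of this paper is to remove the product $nd$. All the distances depend on the same $d$ coordinates, and we show that they can share their auxiliary variables. Let $L$ be of order $\log(nd/\eps)$. For arbitrary monotone weights we obtain the following counts.
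\begin{center}
\begin{tabular}{l|l|l|l}
norm & programs & linear constraints & conic constraints\\\hline
$\tau=r/s$, \cite{BPE} & one, exact & $n^2+n(2d+1)$ & $4nd\log r$, small\\
real $\tau>1$ & $O(L^2)$ & $O(n\log n+dL)$ & $n$, of dimension $\le d+2$\\
real $1<\tau\le2$ & $O(L^5)$ & $O(n\log n+dL)$ & $d(L+1)$, small\\
$\tau=2$ & one, exact & $O(n\log n)$ & $d+4n(\log_2d+2)$, small
\end{tabular}
\end{center}
Up to powers of $L$, the number of Newton steps falls from $\sqrt{nd}$ to $\sqrt{n+d}$. When $n$ and $d$ are comparable, the running time falls from $d^3$ to $d^{2.88}$ for every $\tau>1$, and to $d^{2.38}$ for $1<\tau\le2$. For $\tau\ne2$ we use a short sequence of programs rather than one exact program. Some such change is necessary: for rational $1<\tau<2$, an exact representation by small cones can require $\Omega(nd\log r)$ constraints.

Several ideas come from earlier work. Approximating the remainder of $|y|^\tau$ within a constant factor and then taking damped steps is the iterative refinement of Adil, Kyng, Peng and Sachdeva \cite{AKPS}, which builds on Bubeck, Cohen, Lee and Li \cite{BCLL}. Cohen et al.\ \cite{CLMPS} follow a path of smoothed Euclidean Fermat--Weber problems and use the fact that only one direction can be nearly flat. We use analogues of both devices. The new steps are the sharing of constraints among demand points and a localization argument that is valid for every ordered median objective.

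Section \ref{s:exact} deals with exact representations. Section \ref{s:general} contains the main theorem, for general $\tau$, and the complexity bounds. Section \ref{s:constr} adds convex constraints, and Section \ref{s:concl} draws some conclusions.

\section{Exact representations of the convex ordered median problem}\label{s:exact}

Let $n,d\ge2$. The data are points $a_1,\dots,a_n\in\R^d$, weights $\omega_i\ge0$ and coefficients $\lambda_1\ge\dots\ge\lambda_n\ge0$. Discarding trivial cases and scaling, we assume $\lambda_1=\max_i\omega_i=1$. For $z\in\R^n$ with sorted entries $z_{(1)}\ge\dots\ge z_{(n)}$, put $\Lambda(z)=\sum_k\lambda_kz_{(k)}$. The problem is
\begin{equation}\label{pb}
F^*=\min_{x\in\R^d}F(x),\qquad F(x)=\Lambda\big(\omega_1\|x-a_1\|_\tau,\dots,\omega_n\|x-a_n\|_\tau\big).
\end{equation}
The function $\Lambda$ is convex, positively homogeneous and nondecreasing. For $z\ge0$ it satisfies $\max_iz_i\le\Lambda(z)\le n\max_iz_i$.

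A program \emph{represents} Problem \eqref{pb} if, for each fixed $x$, its minimum over the remaining variables is $F(x)$. A \emph{small cone} is a linear matrix inequality of order two or, equivalently, a three-dimensional second-order cone constraint.

We handle $\Lambda$ by the construction of Goemans \cite{Go}, whose short proof we recall. Fix a network with $O(n\log n)$ comparators that sorts in nonincreasing order \cite{AKS}. Attach a variable to every wire segment, with inputs $z$ and outputs $w$. For a comparator with inputs $\alpha,\beta$, upper output $\alpha'$ and lower output $\beta'$, impose
\begin{equation}\label{net}
\alpha'\ge\alpha,\qquad \alpha'\ge\beta,\qquad \alpha'+\beta'\ge\alpha+\beta .
\end{equation}

\begin{lemma}[Goemans]\label{l:net}
For fixed $z$, the minimum of $\sum_k\lambda_kw_k$ subject to \eqref{net} is $\Lambda(z)$.
\end{lemma}
\begin{proof}
Running the network on $z$ gives a solution of value $\Lambda(z)$. Conversely, mark the $k$ largest inputs and pass the marks through the network as a $0/1$ vector. By \eqref{net}, the sum of the marked variables never decreases. Hence $w_1+\dots+w_k\ge z_{(1)}+\dots+z_{(k)}$. Multiply by $\lambda_k-\lambda_{k+1}$, where $\lambda_{n+1}=0$, and sum over $k$.
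\end{proof}

The Euclidean norm gives the simplest instance of sharing.

\begin{theorem}\label{t:euclid}
For $\tau=2$, Problem \eqref{pb} can be represented with $O(n\log n)$ linear constraints and at most $d+4n(\log_2d+2)$ small cones.
\end{theorem}
\begin{proof}
The distinct nonempty sets $\{1,\dots,n\}\cap(m2^k,(m+1)2^k]$, with integers $m,k\ge0$, form a binary tree under inclusion. For a node $I$, let $H_I$ be the affine hull of $\{a_i:i\in I\}$, let $\pi_I$ be the orthogonal projection onto $H_I$, and introduce a variable $\delta_I$. Give the root an extra parent with $H=\R^d$ and $\delta=0$. For every child $J$ of a node $I$, impose
\begin{equation}\label{pyth}
\delta_J\ge\big\|(\delta_I,\ \pi_Ix-\pi_Jx)\big\|_2 .
\end{equation}
Since $H_J\subseteq H_I$, we have
\[
\dist(x,H_J)^2=\dist(x,H_I)^2+\|\pi_Ix-\pi_Jx\|_2^2 .
\]
Thus \eqref{pyth} forces $\delta_I\ge\dist(x,H_I)$ at every node, and it allows equality at all nodes at once. Add $z_i\ge\omega_i\delta_{\{i\}}$ and \eqref{net}. By Lemma \ref{l:net} we obtain a representation.

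The vector $\pi_Ix-\pi_Jx$ lies in a fixed linear space of dimension $e=\dim H_I-\dim H_J$. Write it in an orthonormal basis of that space and absorb one coordinate at a time. Then \eqref{pyth} takes $e$ small cones, or one linear constraint if $e=0$. The edge above the root costs at most $d$ cones. For $k\ge1$ there are at most $n/2^{k-1}$ nodes whose least defining exponent is $k$, and the two edges below each of them cost at most $2\min\{2^k,d\}$. The total is at most
\[
d+4n\sum_{k\ge1}\min\{1,d2^{-k}\}\le d+4n(\log_2d+2).\qedhere
\]
\end{proof}

Theorem \ref{t:euclid} has no analogue for non-integer $\tau$. To see this we use the degree bound of Fawzi and Safey El Din \cite[Theorem 1 and Section 5]{FS}, combined with the invariance of lifts under polarity \cite{GPT}. It says that if a convex body is a projection of a set defined by $m$ linear matrix inequalities of order at most $k$, then a nonzero polynomial of degree at most $2^{mk^2}$ vanishes on its boundary.

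\begin{proposition}\label{p:lower}
Let $\tau=r/s>1$ be in lowest terms, with $s\ge2$. There is an instance with $\lambda=(1,\dots,1)$ such that every representation by $m$ linear matrix inequalities of order at most $k$, linear inequalities included, satisfies $(m+1)k^2\ge n(d-1)\log_2s$.
\end{proposition}
\begin{proof}
Choose pairwise distinct coordinates $a_{ij}\in(0,1)$ and put $\varphi(t)=F(t,\dots,t)$. For $t>1$,
\[
\varphi=\sum_i\omega_i\psi_i^{s/r},\qquad \psi_i(t)=\sum_j(t-a_{ij})^{r/s}.
\]
Analytic continuation around $a_{ij}$ multiplies $(t-a_{ij})^{r/s}$ by a primitive $s$-th root of unity and fixes the other terms. These $nd$ terms are therefore linearly independent, and $(\psi_1,\dots,\psi_n)$ has $s^{nd}$ distinct continuations. The loops can be chosen to avoid the finitely many zeros of the branches of the $\psi_i$.

A branch of $\psi_i^{s/r}$ determines $\psi_i$ up to $s$ choices. So $(\psi_i^{s/r})_i$ has at least $s^{n(d-1)}$ continuations. For $\omega$ outside finitely many hyperplanes they give distinct branches of $\varphi$. Hence every nonzero polynomial that vanishes on the graph of $\varphi$ over $(1,2)$ has degree at least $s^{n(d-1)}$. Apply the degree bound to $\{(t,y):\varphi(t)\le y\le\varphi(2)\}$, which needs one inequality more than the representation.
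\end{proof}

For $1<\tau<2$ we have $s>r/2$. In that range, the term $nd\log r$ of \cite{BPE} is therefore optimal for one exact program with blocks of bounded order.

\section{Compact programs for general $\ell_\tau$ norms}\label{s:general}

From now on $\tau>1$ is any real number and $\|\cdot\|=\|\cdot\|_\tau$. The letters $c,C$ and the symbols $O(\cdot)$ and $\asymp$ refer to positive constants that depend only on $\tau$. They can be taken uniform on compact subsets of $(1,\infty)$, so the arithmetic nature of $\tau$ plays no role.

Define $\gamma(y,h)=(|y|+|h|)^{\tau-2}h^2$, with $\gamma(0,0)=0$. The derivative of $\log\gamma$ with respect to $\log|h|$ lies between $2$ and $\tau$. So $\gamma$ increases with $|h|$, and
\begin{equation}\label{gam}
\gamma(y,\theta h)\le\theta^{\min\{2,\tau\}}\gamma(y,h)\quad(0\le\theta\le1),\qquad
\gamma(y,h+h')\le C\big(\gamma(y,h)+\gamma(y,h')\big).
\end{equation}
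We also use the estimate behind \cite{BCLL,AKPS}:
\begin{equation}\label{breg}
B(y,h):=|y+h|^\tau-|y|^\tau-\tau\sgn(y)|y|^{\tau-1}h\ \asymp\ \gamma(y,h).
\end{equation}
For $y=0$ the two sides are equal. Otherwise homogeneity reduces \eqref{breg} to $y=1$. There the ratio is continuous and positive for $h\ne0$, with limits $\tau(\tau-1)/2$ at $0$ and $1$ at $\pm\infty$.

The first lemma transfers \eqref{breg} to the norm, which is linear along rays.

\begin{lemma}\label{l:norm}
Let $y\in\R^d\setminus\{0\}$, $f=\|y\|$ and $g_j=\sgn(y_j)(|y_j|/f)^{\tau-1}$. Put $D(v)=\|y+v\|-f-g\cdot v$. For all $v$ and all $|t|\le1/2$,
\[
D(v)\le Cf^{1-\tau}\sum_j\gamma(y_j,v_j-ty_j).
\]
If $\|v\|\le f/2$ and $t=\|y+v\|/f-1$, then $|t|\le\|v\|/f$ and the reverse inequality holds with $c$ in place of $C$.
\end{lemma}
\begin{proof}
Put $h=(v-ty)/(1+t)$. Since $y+v=(1+t)(y+h)$ and $g\cdot y=f$, we have $D(v)=(1+t)D(h)$. Convexity of the $\tau$-th power gives
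\[
\sum_jB(y_j,h_j)=\|y+h\|^\tau-f^\tau-\tau f^{\tau-1}g\cdot h\ \ge\ \tau f^{\tau-1}D(h).
\]
Equality holds when $\|y+h\|=f$, which is the case for the stated value of $t$. Both inequalities now follow from \eqref{gam} and \eqref{breg}. The bound on $|t|$ is the triangle inequality.
\end{proof}

To control the singularities at the demand points we raise all distances to a floor $\rho\ge0$:
\[
\Phi(x,\rho)=\Lambda\Big(\big(\omega_i\max\{\rho,\|x-a_i\|\}\big)_{i=1}^n\Big).
\]
This function is jointly convex, nondecreasing in $\rho$ and $n$-Lipschitz in each argument. Also $\Phi(x,0)=F(x)$.

Fix $x\in\R^d$, $0<\rho\le1$ and a positive integer $L$. We build a program whose solution is a step $v$ from $x$. Its data are
\[
y_i=x-a_i,\qquad f_i=\|y_i\|,\qquad I=\{i:f_i>\rho/2\},\qquad b_l=2^{l-L}\rho\quad(0\le l\le L).
\]
For $i\in I$, let $g_i$ and $D_i$ be the objects of Lemma \ref{l:norm} for $y=y_i$. Let $l(i,j)$ be the largest $l\in\{0,\dots,L\}$ with $b_l\le|y_{ij}|$, and put $l(i,j)=-1$ if there is none.

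Each coordinate $j$ has variables $v_{jl}$ and $h_{jl}$ for $0\le l\le L$, shared by all demand points. We put $v_{j,-1}=0$ and $v_j=v_{jL}$. The intended value of $v_{jl}$ is $v_j$ clipped to $[-b_l,b_l]$. Each $i\in I$ has a variable $t_i$. We abbreviate
\begin{gather*}
T_{jl}=\sum_{k=l+1}^Lb_k^{\tau-1}h_{jk},\qquad
Q_{ij}=\begin{cases}|y_{ij}|^{\tau-2}\,(v_{j,l(i,j)}-t_iy_{ij})^2&\text{if }l(i,j)\ge0,\\ b_0^\tau&\text{if }l(i,j)=-1,\end{cases}\\
E_i=C_0f_i^{1-\tau}\sum_j\big(Q_{ij}+T_{j,l(i,j)}\big),
\end{gather*}
where $C_0$ is a large constant. The program $\mathbf P(x,\rho)$ minimizes $\sum_k\lambda_kw_k$ subject to \eqref{net} and
\begin{align}
&|v_{jl}|\le b_l,\quad |v_{jl}-v_{j,l-1}|\le h_{jl}, && 1\le j\le d,\ 0\le l\le L,\label{c1}\\
&C_0\textstyle\sum_jT_{j,-1}\le(\rho/2)^\tau,\label{c2}\\
&z_i\ge\omega_i\rho, && 1\le i\le n,\label{c3}\\
&z_i\ge\omega_i\,(f_i+g_i\cdot v+E_i),\quad |t_i|\le1/2, && i\in I.\label{c4}
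\end{align}
It has $O(n\log n+dL)$ variables and linear constraints, and at most $n$ convex quadratic constraints. Each of the latter is a second-order cone constraint of dimension at most $d+2$.

\begin{lemma}\label{l:model}
There are constants $C_0$ and $\theta\in(0,1/2]$ such that the following hold whenever $2^L\ge Cd$.
\begin{enumerate}
\item Every feasible solution of $\mathbf P(x,\rho)$ has value at least $\Phi(x+v,\rho)$.
\item If $\|u\|\le\rho/4$, there is a feasible solution with $v=\theta u$ and value at most
\begin{equation}\label{gain}
(1-\theta)\Phi(x,\rho)+\theta\,\Phi(x+u,\rho)+Cnd\,2^{-L}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1. We first show that
\begin{equation}\label{tail}
\gamma(y,v_j-v_{jl})\le\tau5^{\tau-1}T_{jl}\qquad\text{if }-1\le l<L\text{ and }|y|\le b_{l+1}.
\end{equation}
Put $H_k=b_{l+1}+\sum_{l<m\le k}|v_{jm}-v_{j,m-1}|$. By \eqref{c1}, $H_k\le5b_k$ for $k>l$. Since $\gamma(y,h)\le(|y|+|h|)^{\tau-1}|h|$, the left side of \eqref{tail} is at most
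\[
H_L^{\tau-1}(H_L-H_l)\le H_L^\tau-H_l^\tau\le\tau\sum_{k>l}H_k^{\tau-1}(H_k-H_{k-1})\le\tau5^{\tau-1}T_{jl}.
\]

Take $y=0$ and $l=-1$ in \eqref{tail}. For $C_0\ge\tau5^{\tau-1}$, constraint \eqref{c2} then gives $\|v\|\le\rho/2$. Hence $\|y_i+v\|\le\rho$ for $i\notin I$.

Now let $i\in I$ and $l=l(i,j)$. We have $|v_{jl}-t_iy_{ij}|\le\frac32|y_{ij}|$, so $\gamma(y_{ij},v_{jl}-t_iy_{ij})\le CQ_{ij}$. Either $l=L$ and $v_j=v_{jl}$, or \eqref{tail} applies with $y=y_{ij}$. In both cases \eqref{gam} gives
\[
\gamma(y_{ij},v_j-t_iy_{ij})\le C(Q_{ij}+T_{jl}).
\]
For $C_0$ large, Lemma \ref{l:norm} yields $D_i(v)\le E_i$. Thus $z_i\ge\omega_i\max\{\rho,\|y_i+v\|\}$ for every $i$, and Lemma \ref{l:net} proves the claim.

2. Let $\theta\le1/2$ and $v=\theta u$. Take for $v_{jl}$ the clipped values, and put $h_{jl}=|v_{jl}-v_{j,l-1}|$. Then $\sum_lh_{jl}=|v_j|$. Moreover, if $l\ge1$ and $h_{jl}>0$, then $b_l<2|v_j|$. Consequently
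\begin{equation}\label{Tb}
T_{jl}\le T_{j,-1}\le b_0^\tau+2^{\tau-1}|v_j|^\tau .
\end{equation}
So \eqref{c2} holds if $\theta$ is small and $2^L\ge Cd$.

For $i\in I$ we have $\|u\|\le f_i/2$. Put
\[
t_i^*=\|y_i+u\|/f_i-1,\qquad e_i=u-t_i^*y_i,\qquad t_i=\theta t_i^*.
\]
We claim that, with $l=l(i,j)$,
\begin{equation}\label{entry}
Q_{ij}+T_{jl}\le C\theta^{\min\{2,\tau\}}\gamma(y_{ij},e_{ij})+Cb_0^\tau .
\end{equation}
Suppose first that $l\ge0$ and $|v_j|\le b_l$. Then $T_{jl}=0$ and $|\theta e_{ij}|\le\frac32|y_{ij}|$. Hence $Q_{ij}\le C\gamma(y_{ij},\theta e_{ij})$, and \eqref{gam} gives \eqref{entry}.

In all other cases $l<L$ and $|y_{ij}|<\max\{2|v_j|,b_0\}$. By \eqref{Tb}, $Q_{ij}+T_{jl}\le C(|v_j|^\tau+b_0^\tau)$. This suffices if $|v_j|\le b_0$. If $|v_j|>b_0$, then $|y_{ij}|<2|v_j|\le|u_j|$, so $\frac12|u_j|\le|e_{ij}|\le\frac32|u_j|$. Therefore $|v_j|^\tau=\theta^\tau|u_j|^\tau\le C\theta^\tau\gamma(y_{ij},e_{ij})$, which proves \eqref{entry}.

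Sum \eqref{entry} over $j$ and use the reverse inequality of Lemma \ref{l:norm}, together with $f_i>\rho/2$ and $\rho\le1$. We obtain
\begin{equation}\label{Eb}
E_i\le C\theta^{\min\{2,\tau\}}D_i(u)+Cd2^{-L},
\end{equation}
with constants independent of $\theta$. Since $\tau>1$, a small constant $\theta$ gives
\begin{equation}\label{Egood}
E_i\le\theta D_i(u)+Cd2^{-L}.
\end{equation}
Then $f_i+g_i\cdot v+E_i\le(1-\theta)f_i+\theta\|y_i+u\|+Cd2^{-L}$. So \eqref{c3} and \eqref{c4} hold with
\[
z_i=\omega_i\Big((1-\theta)\max\{\rho,f_i\}+\theta\max\{\rho,\|y_i+u\|\}+Cd2^{-L}\Big).
\]
Lemma \ref{l:net} and the convexity of $\Lambda$ give \eqref{gain}.
\end{proof}

For $\tau\le2$ the quadratic terms can be shared too. The reason is that $t_i$ matters only when the step is almost parallel to $y_i$, and then $t_if_i$ is close to $\pm\|v\|$. One common variable can replace all the $t_i$, provided that we guess the signs.

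Let $M(y)=(\sgn(y_j)|y_j|^{\tau/2})_j$ be the Mazur map. It is odd and sends the unit sphere of $\ell_\tau$ to that of $\ell_2$. For $\tau\le2$, a coordinatewise comparison gives $\|M(y)-M(y')\|_2^2\le4\|y-y'\|^\tau$. Put $\hat y_i=y_i/f_i$, draw a standard Gaussian vector $G\in\R^d$, and set
\[
\sigma_i=\sgn\big(G\cdot M(\hat y_i)\big),\qquad i\in I.
\]
For $0\le k\le L-3$, the program $\mathbf P_{\sigma,k}(x,\rho)$ is obtained from $\mathbf P(x,\rho)$ as follows. Delete the variables $t_i$, and add variables $\xi$ and $q_{jl}$ with
\[
b_k\le\xi\le2b_k,\qquad \begin{pmatrix}\xi&v_{jl}\\ v_{jl}&q_{jl}\end{pmatrix}\succeq0\quad(1\le j\le d,\ 0\le l\le L).
\]
Whenever $l=l(i,j)\ge0$, replace $Q_{ij}$ by the linear expression
\[
Q'_{ij}=2b_k|y_{ij}|^{\tau-2}\big(q_{jl}-2\sigma_i\hat y_{ij}v_{jl}+\hat y_{ij}^2\,\xi\big).
\]
The only nonlinear constraints are now $d(L+1)$ small cones.

\begin{lemma}\label{l:small}
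Let $1<\tau\le2$ and $2^L\ge Cd$. Put $\kappa=1/(16\ln(20n))$ and $\theta=c\kappa^2$, with $c$ small.
\begin{enumerate}
\item Every feasible solution of $\mathbf P_{\sigma,k}(x,\rho)$ has value at least $\Phi(x+v,\rho)$.
\item Fix $u$ with $b_0/\theta\le\|u\|\le\rho/4$. With probability at least $1/10$, one of the programs $\mathbf P_{\sigma,k}(x,\rho)$ has a feasible solution with $v=\theta u$ and value at most \eqref{gain}.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $t_i=\sigma_i\xi/f_i$, so that $|t_i|\le1/2$. Since $q_{jl}\ge v_{jl}^2/\xi$, we have $Q'_{ij}\ge(2b_k/\xi)Q_{ij}\ge Q_{ij}$. Part 1 follows from Lemma \ref{l:model}. Note also that $Q'_{ij}\le2Q_{ij}$ when $q_{jl}=v_{jl}^2/\xi$.

For part 2, keep $v_{jl}$, $h_{jl}$, $t_i^*$ and $e_i$ from the previous proof. Put $\mu=\|u\|$, $\xi=\theta\mu$ and $q_{jl}=v_{jl}^2/\xi$. As $b_0\le\xi\le b_{L-3}$, some admissible $k$ has $b_k\le\xi\le2b_k$.

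We have $\|e_i\|\le2\mu\le f_i$. H\"older's inequality with exponents $2/\tau$ and $2/(2-\tau)$, followed by Lemma \ref{l:norm}, gives
\begin{equation}\label{unif}
\|e_i\|^2\le(f_i+\|e_i\|)^{2-\tau}\sum_j\gamma(y_{ij},e_{ij})\le Cf_iD_i(u).
\end{equation}

Write $\alpha_i=t_i^*f_i$, so that $u=\alpha_i\hat y_i+e_i$ and $0\le\mu-|\alpha_i|\le\|e_i\|$. Call $i$ \emph{aligned} if $\|e_i\|<\kappa\mu$. For aligned $i$ we have $\|u/\mu-\sgn(\alpha_i)\hat y_i\|\le2\kappa$. Hence the Gaussian variable
\[
G\cdot\big(M(u/\mu)-\sgn(\alpha_i)M(\hat y_i)\big)
\]
has variance at most $8\kappa$. The probability that it is at least $1$ does not exceed $e^{-1/(16\kappa)}=1/(20n)$. On the other hand, $G\cdot M(u/\mu)\ge1$ with probability greater than $0.15$. So, with probability at least $1/10$, $\sigma_i=\sgn\alpha_i$ for all aligned $i$.

On this event $|\sigma_i\mu-\alpha_i|\le\|e_i\|$ for aligned $i$. For the other indices, $|\sigma_i\mu-\alpha_i|\le2\mu\le2\|e_i\|/\kappa$. By \eqref{unif},
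\[
f_i\,(t_i-\theta t_i^*)^2\le C\theta^2\kappa^{-2}D_i(u)\qquad(i\in I).
\]
Let $Q^*_{ij}$ be the value of $Q_{ij}$ at $\theta t_i^*$. Then $Q'_{ij}\le4Q^*_{ij}+4|y_{ij}|^\tau(t_i-\theta t_i^*)^2$. Together with \eqref{Eb}, this bounds the new value of $E_i$ by
\[
C(\theta^\tau+\theta^2\kappa^{-2})D_i(u)+Cd2^{-L}.
\]
For $c$ small this implies \eqref{Egood}, and the proof ends as in Lemma \ref{l:model}.
\end{proof}

These programs describe the objective only within a distance of order $\rho$ from $x$. The proof of the main theorem shows that this is enough if $\rho$ is halved step by step.

\begin{theorem}\label{t:main}
Let $\tau>1$ be real, let $\lambda_1\ge\dots\ge\lambda_n\ge0$ and let $0<\eps\le1/2$. Put $L=\lceil C\log(nd/\eps)\rceil$.
\begin{enumerate}
\item A point $x$ with $F(x)\le(1+\eps)F^*$ is obtained by solving $O(L^2)$ programs. Each has $O(n\log n+dL)$ variables and linear constraints and at most $n$ second-order cone constraints.
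\item If $\tau\le2$, such a point is obtained with probability at least $1-\eps$ by solving $O(L^3\log^2n)$ programs. Each has $O(n\log n+dL)$ variables and linear constraints and $d(L+1)$ small cones.
\end{enumerate}
For each program it is enough to find a feasible solution within $2^{-L}$ of the optimal value.
\end{theorem}
\begin{proof}
Start at a demand point $x_0$ of weight $1$. If $x^*$ is optimal, then
\[
\omega_i\|x_0-a_i\|\le\|x_0-x^*\|+\omega_i\|x^*-a_i\|\le2F^*,
\]
so $F(x_0)\le2nF^*$. If $F(x_0)=0$ we are done. Otherwise rescale the space so that $F(x_0)=1$, and put $\eta=\eps/(4n)$. It suffices to reach $F(x)\le F^*+2\eta$.

The algorithm begins with $(x,\rho)=(x_0,2)$ and works in stages until $\rho\le\eta/n$. A stage halves $\rho$ and then performs $R$ rounds. A round solves $\mathbf P(x,\rho)$ and moves to $x+v$ if this lowers $\Phi(\cdot,\rho)$. There are $O(L)$ stages. The value $\Phi(x,\rho)$ never increases, so it is always at most $\Phi(x_0,2)\le3n$.

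Define $\Delta(\rho)=\min_x\Phi(x,\rho)-F^*$. This function is convex and nondecreasing, with $\Delta(0)=0$ and $\Delta(\rho)\le n\rho$. For any $x',x''$, both $\|x'-x''\|/2$ and $\|(x'+x'')/2-a_i\|$ are at most $(\|x'-a_i\|+\|x''-a_i\|)/2$. Therefore
\begin{equation}\label{mid}
F^*+\Delta\Big(\frac{\|x'-x''\|}2\Big)\le\Phi\Big(\frac{x'+x''}2,\frac{\|x'-x''\|}2\Big)\le\frac{F(x')+F(x'')}2 .
\end{equation}

We prove that, at the start and after every stage,
\begin{equation}\label{inv}
\Phi(x,\rho)-F^*\le2\max\{\Delta(\rho),\eta\}.
\end{equation}
At termination $\Delta(\rho)\le\eta$, so \eqref{inv} gives the required accuracy.

For the start, let $W=\Lambda(\omega)\ge1$. Then $\min_x\Phi(x,2)\ge2W$ and $\Phi(x_0,2)\le1+2W$. Since $F^*\le1$, we get $\Delta(2)\ge1$ and $\Phi(x_0,2)-F^*\le1+\Delta(2)$. This gives \eqref{inv}.

Consider a stage with parameter $\rho$, so that \eqref{inv} held for $2\rho$. If $\Delta(2\rho)\le\eta$, then \eqref{inv} persists because $\Phi$ does not increase. Suppose that $\Delta(2\rho)>\eta$, and let $x_\rho$ minimize $\Phi(\cdot,\rho)$. At $x_\rho$ and at every iterate $x$ of the stage, $F$ is at most $F^*+2\Delta(2\rho)$. By \eqref{mid},
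\[
\Delta(\|x-x_\rho\|/2)\le2\Delta(2\rho).
\]
Convexity gives $\Delta(t)\ge t\Delta(2\rho)/(2\rho)$ for $t\ge2\rho$. Hence $\|x-x_\rho\|\le8\rho$.

Lemma \ref{l:model} thus applies to $u=(x_\rho-x)/32$. Write $\Gamma=\Phi(x,\rho)-\Phi(x_\rho,\rho)$. By convexity, $\Phi(x+u,\rho)\le\Phi(x,\rho)-\Gamma/32$. So one round replaces $\Gamma$ by at most
\begin{equation}\label{contr}
(1-\theta/32)\,\Gamma+Cnd\,2^{-L}.
\end{equation}
Choose the constant in $L$ so that $32Cnd\,2^{-L}/\theta\le\eta/2$. Initially $\Gamma\le3n$, so $R=O(L/\theta)$ rounds give $\Gamma\le\eta$. This proves \eqref{inv} and part 1.

For part 2, a round draws a new $G$, solves $\mathbf P_{\sigma,k}(x,\rho)$ for all $k$, and keeps the best of $x$ and the resulting points. Use the value of $\theta$ from Lemma \ref{l:small}. If $\theta\|u\|\ge b_0$, that lemma gives \eqref{contr} with probability at least $1/10$, conditionally on the past. If $\theta\|u\|<b_0$, the Lipschitz property gives $\theta\Gamma/32\le nb_0$, and \eqref{contr} holds without moving. No round increases $\Gamma$. By the Chernoff bound, $O(L/\theta)$ rounds contain enough successful ones except with probability $4^{-L}$. A union bound over the stages completes the proof, since $1/\theta=O(\log^2n)$.
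\end{proof}

We now turn these sizes into complexity bounds. We count operations on real numbers, including real powers and Gaussian draws. Two known results are used.
\begin{itemize}
\item[(A)] \cite[Section 3.2]{NN} Let a set be defined by $N$ linear or convex quadratic inequalities. Suppose that it lies in a ball of radius $U\ge2$ and contains the ball of radius $1/U$ about a given strictly feasible point. Path following with the logarithmic barrier minimizes a linear form of norm at most $U$, to within $1/U$, in $O(\sqrt N\log(NU))$ Newton steps with feasible iterates.
\item[(B)] \cite{LSZ} Consider $\min\{c\cdot\zeta:A\zeta=b,\ \zeta\in\prod_iK_i\}$ in $N$ variables, with $A$ of full row rank. Let the $K_i$ be compact convex sets of bounded dimension with explicit self-concordant barriers, and let $\|\zeta\|_2\le U$ on their product. A randomized algorithm finds $\zeta\in\prod_iK_i$ with objective error at most $\delta U\|c\|_2$ and $\|A\zeta-b\|_1\le3\delta(U\sum|A_{ij}|+\|b\|_1)$. With the known exponents of matrix multiplication, it takes $N^{2.38}\log^{O(1)}(N/\delta)$ expected operations.
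\end{itemize}

\begin{theorem}\label{t:time}
For every real $\tau>1$, Problem \eqref{pb} is solved to relative accuracy $\eps$ in
\[
O\big(\sqrt{n\log n+dL}\;L^3\big)
\]
Newton steps and $(n+d)^{2.88}L^{O(1)}$ operations. For $1<\tau\le2$ it is solved, with probability at least $1-\eps$, in $(n+d)^{2.38}L^{O(1)}$ expected operations.
\end{theorem}
\begin{proof}
Put $N=n\log n+dL$. Each program is assembled in $O(N^2)$ operations. Throughout the algorithm, $\omega_if_i\le3n$ and $\rho\ge\eta/(2n)$. For $i\in I$ we have $|g_{ij}|\le1$ and $(b_k/f_i)^{\tau-1}\le2^{\tau-1}$. If $l(i,j)\ge0$, we also have $\omega_if_i^{1-\tau}|y_{ij}|^{\tau-2}\le3n/b_0^2$. Hence all coefficients are at most $2^{O(L)}$ in absolute value. We may bound every variable by $2^{O(L)}$ without losing the solutions constructed in Lemmas \ref{l:model} and \ref{l:small}.

An interior point is explicit. Take $v_{jl}=0$ and $h_{jl}=2^{-CL}$. Take $t_i=0$ in $\mathbf P$, and take $\xi=\frac32b_k$ and $q_{jl}=1$ in $\mathbf P_{\sigma,k}$. Put $z_i=2^{CL}$, and give both outputs of the $m$-th comparator the value $2^{CL}+m$. For $C$ large, and larger bounds on the variables, all slacks and all eigenvalues of the small cones are at least $2^{-O(L)}$.

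By (A), each program $\mathbf P$ needs $O(\sqrt NL)$ Newton steps. The Hessian of the barrier is a sum of $O(N)$ rank-one matrices and at most $n$ matrices with $O(d)$ nonzero entries. Fast matrix multiplication forms and inverts it in $O(N^{2.38})$ operations. Part 1 of Theorem \ref{t:main} gives the first assertion.

In $\mathbf P_{\sigma,k}$, introduce a bounded slack variable for each linear inequality and a bounded slack matrix for each small cone. This gives the form required in (B). With $\delta=2^{-C'L}$ and $C'$ large, the output violates the constraints by at most any prescribed quantity $2^{-O(L)}$. A convex combination with the interior point restores feasibility and keeps the objective error below $2^{-L}$. Part 2 of Theorem \ref{t:main} gives the second assertion.
\end{proof}

\section{Constrained ordered median problems}\label{s:constr}

Suppose that the facility must lie in a closed convex set $\K$ with a given semidefinite representation. Theorem \ref{t:euclid} extends at once by adding that representation. The main theorem extends as follows.

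\begin{theorem}
Let $x_0\in\K$. Add the constraint $x+v\in\K$ to each program of Theorem \ref{t:main}. With the same number of programs and the same probability of success, one obtains $x\in\K$ with
\[
F(x)\le\min_{\K}F+\eps F(x_0).
\]
\end{theorem}
\begin{proof}
We may assume $F(x_0)=1$. Repeat the proof of Theorem \ref{t:main} from $x_0$, taking all minima over $\K$. The midpoint in \eqref{mid} lies in $\K$. So does $x+\theta u$, which belongs to the segment from $x$ to $x_\rho$. Hence \eqref{mid}, \eqref{inv} and \eqref{contr} remain valid, and the final error is at most $2\eta\le\eps$.
\end{proof}

\section{Conclusions}\label{s:concl}

Every convex ordered median problem with an $\ell_\tau$ norm, $1<\tau<\infty$, reduces to polylogarithmically many conic programs whose numbers of variables and constraints are nearly linear in $n+d$. For rational $1<\tau<2$ these programs go below the size that Proposition \ref{p:lower} requires of exact formulations. For the Euclidean norm the same saving is achieved by one exact formulation.

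The results are worst-case bounds, and we report no computational experiments. The programs have dense rows, and the constants deteriorate as $\tau$ tends to $1$ or to $\infty$. When $n$ is much larger than $d$, cutting plane methods keep the better running time. Two questions remain open: whether part 2 of Theorem \ref{t:main} extends to $\tau>2$, and whether Theorem \ref{t:euclid} has an analogue for integers $\tau\ge3$.

\end{document}
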